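# Root-n Off-policy Function Estimation under Realizability, and the Regularizers That Allow It

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Jiang showed that a value function can be estimated off-policy, under a user-specified distribution, when two functions are realizable: the value function and the dual solution of a regularized program. Their rate is $n^{-1/4}$, and they asked whether $n^{-1/2}$ is possible. We show that the answer depends on the regularizer. For their default quadratic regularizer, and for every monotone one, a new estimator attains $n^{-1/2}$ under the same realizability and boundedness assumptions, with no further coverage condition or horizon factor. For the default regularizer the bound is minimax optimal in the sample size, the sizes of the function classes and their ranges. For every smooth, state-independent regularizer that is not monotone, no estimator improves on $n^{-1/4}$, even with constant concentrability. Between these cases, a regularizer centered at a model that underestimates the value function has optimal rate $n^{-1/3}$. We also improve their guarantee for weight functions to $n^{-1/2}$ for increasing regularizers.

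## 1 Introduction

Off-policy evaluation may target a single number, the return of a policy, or an entire function, such as its value function $q^\pi$. For the return, marginalized importance sampling (MIS) gives error $O(n^{-1/2})$ from $n$ samples when a value class $\mathcal Q$ and a weight class $\mathcal W$ are realizable [UHJ20]. For the function, Huang and Jiang [HJ22] add a strongly convex regularizer $f$ to the MIS objective. They require $\mathcal W$ to contain the resulting dual solution $w_f^*$, and they measure error under a distribution $\nu$ chosen by the user. Their main result is the following.

**Proposition 1** ([HJ22, Theorem 2]). *Let $f$ be $M$-strongly convex, let $q^\pi\in\mathcal Q$ and $w_f^*\in\mathcal W$, and let the classes be bounded by $C_{\mathcal Q}$ and $C_{\mathcal W}$ (Assumptions 1–3 below). Put $\iota=\log(2|\mathcal Q||\mathcal W|/\delta)$. With probability at least $1-\delta$, the regularized Lagrangian estimator $\widehat q_L$ satisfies*
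$$\|\widehat q_L-q^\pi\|_{2,\nu}\le 2\sqrt{\frac{C_{\mathcal W}(1+(1+\gamma)C_{\mathcal Q})}{M}}\,\Big(\frac{2\iota}{n}\Big)^{1/4}.$$

Thus accuracy $\epsilon$ costs $\epsilon^{-4}$ samples. Appendix A of [HJ22] reports that regularizing the dual variable did not help, and leaves the faster rate open. There are two questions:

1. *Can some estimator reach $n^{-1/2}$ with only $q^\pi$ and $w_f^*$ realizable?*
2. *Does the choice of $f$, which determines the function to be realized, also determine the best possible rate?*

We settle both. For the default regularizer $f(t)=t^2/2$ of [HJ22], and for any other regularizer that increases on $[0,\infty)$, our estimator satisfies
$$\|\widehat q-q^\pi\|_{2,\nu}\le 21\sqrt{\frac{C_{\mathcal W}(1+C_{\mathcal Q})}{M}}\,\Big(\frac{\iota}{n}\Big)^{1/2}.$$
The prefactor has the same order as in Proposition 1, and the exponent is doubled. Some condition on $f$ is unavoidable, as the table shows.

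| Condition added to Proposition 1 | Minimax rate | Upper bound | Lower bound |
|---|---|---|---|
| $f$ monotone, e.g. $t^2/2$ | $n^{-1/2}$ | Theorem 3 | Theorem 4 |
| $f'(q^\pi)\ge 0$ | $n^{-1/3}$ | Theorem 6 | Theorem 7(a) |
| none | $n^{-1/4}$ | [HJ22] | Theorem 7(b) |

A new estimator is needed, since $\widehat q_L$ can have error of order $n^{-1/4}$ even with the default regularizer (Proposition 2).

## 2 Related Works

**Regularized Lagrangians.** The analysis of [HJ22] builds on [ZHHJL22]. Related arguments give $L_2$ guarantees for instrumental-variable regression [BKM+23] and for optimal value functions [UKLS23]. They turn an $n^{-1/2}$ error in an objective into an $n^{-1/4}$ error in its minimizer. We know of no faster rate, and no lower bound, in the literature under the assumptions of Proposition 1.

**Occupancy weighting and tournaments.** Weighting by an occupancy measure stabilizes policy evaluation [TV97], and emphatic TD allows an arbitrary nonnegative starting measure [SMW16]. Van der Laan and Kallus use occupancy weighting to remove Bellman completeness from fitted Q-evaluation [LK25], and they estimate the occupancy ratio under realizability alone [LK26]. Pairwise comparison of candidate value functions appears in [XJ21, LZA+25].

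The closest algorithm to ours is the importance-weighted tournament of [LSK26], which tests Bellman residuals against a weight times a difference of candidates. Our tests share this product structure. The weighted methods of [LK25, LSK26] need a class that approximates an ordinary occupancy ratio, which Proposition 1 does not supply. For the default regularizer, $w_f^*$ starts from the unknown measure $\nu\circ q^\pi$, and the ordinary ratio can be arbitrarily large. Even with $w_f^*$ known, contraction in squared error controls $\mathbb E_\nu[q^\pi(q-q^\pi)^2]$, which says little where $q^\pi$ is small.

**First-order bounds.** Triangular discrimination was used for contextual bandits in [FK21]. Contraction of the Bellman operator in Hellinger distance was used in [AWL+24] to obtain small-cost bounds under completeness. Our potential is a triangular discrimination, and Lemma 12 is a contraction of that kind. The main new step is Lemma 11, in which the curvature of the potential pays for the variance of the test. It plays the role of the total-variance argument of [AMK13].

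**Other tools.** Our scores are betting statistics, as in [WR24]. Theorem 7(b) uses the planted-subset device of [FKSX22].

## 3 Preliminaries

We use the setting of [HJ22]. An MDP has a finite state-action space $\mathcal X=\mathcal S\times\mathcal A$ of arbitrary size, rewards in $[0,1]$, and discount $\gamma\in[0,1)$. Write $H=1/(1-\gamma)$. The target policy $\pi$ has state-action transition matrix $P^\pi$, initial state-action distribution $\mu_0^\pi$, and value function $q^\pi:\mathcal X\to[0,H]$.

The data are $n$ i.i.d. transitions $(x,r,s')$ with $x\sim d^D$, where $d^D>0$. For each we draw $a'\sim\pi(\cdot|s')$ and set $x'=(s',a')$. An unsubscripted $\mathbb E$ is over the data. The Bellman equation reads $\mathbb E[r+\gamma q^\pi(x')\mid x]=q^\pi(x)$.

For $\rho\in\mathbb R^{\mathcal X}$, let $w_\rho=[(I-\gamma (P^\pi)^\top)^{-1}\rho]/d^D$. Equivalently,
$$\mathbb E\big[w_\rho(x)\,(g(x)-\gamma g(x'))\big]=\langle\rho,g\rangle\qquad\text{for all }g\in\mathbb R^{\mathcal X}.\tag{1}$$
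If $\rho\ge0$ then $w_\rho\ge0$. Taking $\rho=(1-\gamma)\mu_0^\pi$ gives the weight function $w^\pi$. Taking $\rho=(1-\gamma)\nu$ gives $d_\nu^\pi/d^D$, where $d_\nu^\pi$ is the normalized discounted occupancy started from $\nu$.

**Function Approximation.** The classes $\mathcal Q$ and $\mathcal W$ are finite. Appendix D treats infinite and misspecified classes.

**Additional Notation.** We write $\|g\|_{2,\nu}^2=\mathbb E_\nu[g^2]$, $t_+=\max\{t,0\}$ and $\iota=\log(2|\mathcal Q||\mathcal W|/\delta)$. Products $\circ$ and quotients of vectors are elementwise. A regularizer is a collection $f=\{f_x:\mathbb R\to\mathbb R\}$, and $f'(q)$ is the function $x\mapsto f_x'(q(x))$.

## 4 Value-function Estimation

The estimator of [HJ22] is $\widehat q_L=\arg\min_{q\in\mathcal Q}\max_{w\in\mathcal W}\widehat L(q,w)$, where
$$\widehat L(q,w)=\mathbb E_\nu[f_x(q(x))]+\frac1n\sum_{i=1}^n w(x_i)\big(r_i+\gamma q(x_i')-q(x_i)\big).$$
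The dual solution of the population problem is, by their Lemma 3,
$$w_f^*=w_\rho\quad\text{with}\quad\rho=\nu\circ f'(q^\pi).\tag{2}$$
A candidate at distance $\epsilon$ from $q^\pi$ may raise the objective by only $O(\epsilon^2)$, while the noise remains of order $n^{-1/2}$. A sharper analysis cannot avoid this.

**Proposition 2.** *For every $n$ there is a two-state problem satisfying the assumptions of Proposition 1, with $f(t)=t^2/2$, $\nu=d^D$, $|\mathcal Q|=|\mathcal W|=2$ and $C_{\mathcal Q}=C_{\mathcal W}=1$, on which $\|\widehat q_L-q^\pi\|_{2,\nu}=\frac12n^{-1/4}$ with probability at least $3/64$.*

### 4.1 Estimator

Clip every $q\in\mathcal Q$ to $[0,H]$, which leaves $q^\pi$ unchanged, and put $V=1+C_{\mathcal Q}$. Then $q(x)$ and $r+\gamma q(x')$ both lie in $[0,V]$. For $u,v\in[0,V]$ define
$$\tau(u,v)=\frac{u-v}{(u+v)(4V-u-v)},\qquad G(u,v)=(u-v)\,\tau(u,v),$$
$$\psi(u,v)=2\tau(u,v)+(4V-2u-2v)\,\tau(u,v)^2,$$
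with $\tau(0,0)=0$. Away from the origin, $\psi=-\partial G/\partial v$.

The estimator has two steps. The first tests each candidate $q$ against each challenger $p\in\mathcal Q$ and each $w\in\mathcal W$:
$$Z_i=\frac{|w(x_i)|}{13\,C_{\mathcal W}}\,\psi\big(p(x_i),q(x_i)\big)\,\big(r_i+\gamma q(x_i')-q(x_i)\big),\qquad S(q,p,w)=\sum_{i=1}^n\log(1+Z_i).$$
Lemma 11 gives $|Z_i|\le3/26$, so the logarithms are defined. We retain
$$\widehat{\mathcal Q}=\Big\{q\in\mathcal Q:\ \max_{p\in\mathcal Q,\,w\in\mathcal W}S(q,p,w)\le\iota\Big\}.\tag{3}$$
The second step selects the survivor that exceeds the other survivors by the least:
$$\widehat q\in\arg\min_{q\in\widehat{\mathcal Q}}\ \max_{p\in\widehat{\mathcal Q}}\ \|(q-p)_+\|_{2,\nu}.\tag{4}$$
If $\widehat{\mathcal Q}$ is empty, the output is arbitrary. The procedure uses neither $f$ nor $d^D$.

**Intuition for the faster rate.** Take $f(t)=t^2/2$. Then $w_f^*$ is a nonnegative flow started from $\nu\circ q^\pi$. The test with $p=q^\pi$ and $w=w_f^*$ has variance controlled by its own mean, so it detects a mean of order $1/n$. As a result, every survivor satisfies
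$$\mathbb E_\nu\Big[\frac{q^\pi}{q^\pi+q}\,(q^\pi-q)^2\Big]\lesssim\frac{C_{\mathcal W}V\iota}{n}.$$
Where $q<q^\pi$, the fraction is at least $1/2$. Hence no survivor underestimates $q^\pi$ by much.

A survivor can still overestimate badly where $q^\pi\approx0$, because the data need not cover such states. Rule (4) handles this without data. Since $q^\pi$ barely exceeds any survivor, the same holds for $\widehat q$. In particular, $\widehat q$ barely exceeds $q^\pi$.

### 4.2 Finite-sample Guarantees

The following are Assumptions 1–3 of [HJ22].

**Assumption 1** (Strong convexity). Each $f_x$ is nonnegative, differentiable and $M$-strongly convex.

**Assumption 2** (Realizability). $q^\pi\in\mathcal Q$ and $w_f^*\in\mathcal W$.

**Assumption 3** (Boundedness). $\|q\|_\infty\le C_{\mathcal Q}$ for all $q\in\mathcal Q$ and $\|w\|_\infty\le C_{\mathcal W}$ for all $w\in\mathcal W$, where $C_{\mathcal Q},C_{\mathcal W}>0$.

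The upper bounds of this section are proved in Appendix A, and the lower bounds in Appendix B.

**Theorem 3.** *Suppose Assumptions 1–3 hold for a regularizer with $f_x'(0)\ge0$ for all $x$, such as $f_x(t)=t^2/2$. With probability at least $1-\delta$,*
$$\|\widehat q-q^\pi\|_{2,\nu}\le21\sqrt{\frac{C_{\mathcal W}(1+C_{\mathcal Q})\log(2|\mathcal Q||\mathcal W|/\delta)}{Mn}}.$$

As in Proposition 1, horizon and coverage enter only through $C_{\mathcal Q}$ and $C_{\mathcal W}$.

**Remark 1** (Decreasing regularizers). Replace $r$, $\mathcal Q$, $\mathcal W$ and $f_x(t)$ by $1-r$, $H-\mathcal Q$, $-\mathcal W$ and $f_x(H-t)$. The value function becomes $H-q^\pi$, and by (2) the dual solution becomes $-w_f^*$. Assumptions 1–3 still hold, with $C_{\mathcal Q}=H$. So the same rate is attainable when $f_x'(H)\le0$ for all $x$.

In our lower bounds, a *family* is a set of MDPs satisfying Assumptions 1–3 with common $\gamma,\pi,\nu,d^D,f,\mathcal Q,\mathcal W$. The estimator knows the family and may output any function.

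**Theorem 4.** *Let $f(t)=t^2/2$, $\gamma\in(0,1)$, $0<C_{\mathcal Q}\le H$, $C_{\mathcal W}>0$ and $k\in\mathbb N$. For $n\ge k\max\{4H,C_{\mathcal W}/C_{\mathcal Q}\}$ there is a family with $|\mathcal Q|,|\mathcal W|\le2^k$ such that every estimator, on some member, has error at least $\frac{\gamma}{16}\sqrt{C_{\mathcal W}C_{\mathcal Q}k/n}$ with probability at least $1/7$.*

For $\gamma\ge1/2$, $C_{\mathcal Q}\ge1$ and fixed $\delta<1/7$, Theorems 3 and 4 agree up to a constant factor.

### 4.3 On the Sign of $w_f^*$ and the Attainable Rates

The tests in (3) are informative whenever $\mathcal W$ contains a flow with a nonnegative source. The source need not be known.

**Lemma 5.** *Suppose Assumption 3 holds, $q^\pi\in\mathcal Q$, and $w_\rho\in\mathcal W$ for some $\rho\ge0$. With probability at least $1-\delta$, we have $q^\pi\in\widehat{\mathcal Q}$, and every $q\in\widehat{\mathcal Q}$ satisfies*
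$$\langle\rho,G(q^\pi,q)\rangle\le\frac{26\,C_{\mathcal W}\iota}{n},\qquad\mathbb E\big[w_\rho(x)(q(x)-q^\pi(x))^2\big]\le\frac{416\,HV^2C_{\mathcal W}\iota}{n}.$$

The lemma also covers the ordinary ratio used in [LK25, LSK26]. If $d_\nu^\pi/d^D\in\mathcal W$, the same estimator has error $O(V\sqrt{HC_{\mathcal W}\iota/n})$ under both $\nu$ and $d_\nu^\pi$. For $\nu$, use $G(u,v)\ge(u-v)^2/(4V^2)$. No estimate of the ratio, lower bound on it, or convexity of the classes is needed.

**Regularizers that incorporate a model.** To weaken the coverage requirement, [HJ22] propose $f_x(t)=\frac12(t-\widetilde q(x))^2$, where $\widetilde q$ is a guess of $q^\pi$. The source in (2) is then $\nu\circ(q^\pi-\widetilde q)$. It is nonnegative when the guess is an underestimate.

**Theorem 6.** *Suppose Assumptions 1–3 hold and $f'(q^\pi)\ge0$. Discard every $q\in\mathcal Q$ for which $f'(q)$ has a negative entry, and run (3)–(4). With probability at least $1-\delta$,*
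$$\|\widehat q-q^\pi\|_{2,\nu}\le7\Big(\frac{C_{\mathcal W}V^2\iota}{Mn}\Big)^{1/3}.$$
*If $f'(q^\pi)\ge\kappa>0$, then on the same event the error is also at most $11V\sqrt{C_{\mathcal W}\iota/(\kappa n)}$.*

When the source has both signs, positive and negative flows can cancel at states whose values matter. The exponent in Proposition 1 then cannot be improved.

**Theorem 7.** *Let $\gamma\in(0,1)$. Let $f_x\equiv f$ satisfy Assumption 1, with $f'$ Lipschitz on $[0,H]$ and $f'(0)<0<f'(H)$. There is $c_0=c_0(f,\gamma)>0$ such that, for all large $n$, the following families exist, each with $|\mathcal Q|,|\mathcal W|\le2$, $C_{\mathcal Q}=H$ and $C_{\mathcal W}=1$.*

*(a) A family with $f'(q^\pi)\ge0$ such that every estimator, on some member, has error at least $c_0n^{-1/3}$ with probability at least $1/4$.*

*(b) A family with $\|d_\nu^\pi/d^D\|_\infty\le20$ such that every estimator, on some member, has error at least $c_0n^{-1/4}$ with probability at least $1/4$.*

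Theorem 3, Remark 1 and Theorem 7 together cover every smooth state-independent regularizer. For $\gamma>0$, Assumptions 1–3 guarantee the rate $n^{-1/2}$ if $f$ is monotone on $[0,H]$, and exactly $n^{-1/4}$ if it is not.

**Remark 2** (One estimator for all regularizers). Let $\epsilon_L$ be the bound in Proposition 1. Project $\widehat q$ onto the $\|\cdot\|_{2,\nu}$-ball of radius $\epsilon_L$ around $\widehat q_L$. When this ball contains $q^\pi$, the projection does not increase the error, and the resulting error is at most $2\epsilon_L$. With probability at least $1-2\delta$, the projected estimator therefore keeps our bounds where they apply and is within a factor of two of Proposition 1 for every $f$.

## 5 Weight-function Estimation

We now estimate $w^\pi$ under a user-specified distribution $\eta$. As in [HJ22], we also have $n_0$ independent samples $x_{0,j}\sim\mu_0^\pi$. The dual solution is now
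$$q_f^*=(I-\gamma P^\pi)^{-1}\big(f'(w^\pi)\circ\eta/d^D\big).$$

**Assumption 4** (Realizability). $w^\pi\in\mathcal W$ and $q_f^*\in\mathcal Q$.

Under Assumptions 1, 3 and 4, Theorem 6 of [HJ22] gives the rate $n^{-1/4}+n_0^{-1/4}$.

If $f_x'(0)\ge0$ for all $x$, then both $w^\pi$ and $q_f^*$ are nonnegative, so we replace each member of $\mathcal W$ and $\mathcal Q$ by its positive part. (There is no clipping at $H$ in this section.) For a candidate $w\in\mathcal W$, a challenger $p\in\mathcal W$ and $q\in\mathcal Q$, define
$$y=(1-w/p)_+,\qquad h=q/C_{\mathcal Q},\qquad g=y\,h\,(3-h),$$
with $y=0$ where $p=0$. Draw independent $b_i\sim\mathrm{Bernoulli}(\gamma)$, put $\lambda=\min\{n/(24C_{\mathcal W}),\,Hn_0/4\}$, and let
$$S(w,p,q)=\sum_{i=1}^n\log\Big(1+\frac\lambda n w(x_i)\big(b_ig(x_i')-g(x_i)\big)\Big)+\sum_{j=1}^{n_0}\log\Big(1+\frac{\lambda(1-\gamma)}{n_0}g(x_{0,j})\Big).$$
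Set $\widehat{\mathcal W}=\{w\in\mathcal W:\max_{p,q}S(w,p,q)\le\iota\}$. Let $\widehat w$ minimize $\max_{p\in\widehat{\mathcal W}}\|(w-p)_+\|_{2,\eta}$ over $w\in\widehat{\mathcal W}$.

**Theorem 8.** *Suppose Assumptions 1, 3 and 4 hold, with $f_x'(0)\ge0$ for all $x$. With probability at least $1-\delta$,*
$$\|\widehat w-w^\pi\|_{2,\eta}\le14\sqrt{\frac{\iota}{M}\Big(\frac{C_{\mathcal W}C_{\mathcal Q}}{n}+\frac{(1-\gamma)C_{\mathcal Q}}{n_0}\Big)}.$$

**Remark 3** (Other ratio estimators). The case $f(t)=t^2/2$, $\eta=d^D$ corresponds to DualDICE [NCDL19]. The methods of [LK26, LSK26] need no class $\mathcal Q$, but they work with logarithms of positive ratios and measure error under $d^D$. Theorem 8 allows ratios that vanish and any $\eta$. It uses $\mathcal Q$ to avoid an explicit horizon factor.

## 6 Discussion and Conclusion

We have shown that realizability of the primal and dual solutions gives the parametric rate for monotone regularizers, and that it does not for general ones. This has a consequence for regularizer design. Centering $f$ at an approximate model can reduce $C_{\mathcal W}$, but a model that errs in both directions lowers the worst-case exponent to $1/4$. A model that stays below $q^\pi$ by a fixed margin keeps the exponent $1/2$.

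Our results are statistical. The estimators enumerate pairs of candidates, and we do not give an efficient implementation for large parametric classes. The lower bounds in Theorem 7 are matched only in their dependence on $n$, and we do not claim that Theorem 8 is optimal in all its parameters.

## A Proofs for Section 4: Upper Bounds

### A.1 Proof of Theorem 3

Let $\rho=\nu\circ f'(q^\pi)$. Strong convexity and $f_x'(0)\ge0$ give $\rho\ge M\,\nu\circ q^\pi\ge0$. By (2), Lemma 5 applies, and we work on its event.

If $v<u$, then $(u+v)(4V-u-v)\le8Vu$. Hence, for all $u,v\in[0,V]$,
$$(u-v)_+^2\le8V\,u\,G(u,v).\tag{5}$$
Every $q\in\widehat{\mathcal Q}$ therefore satisfies
$$\|(q^\pi-q)_+\|_{2,\nu}^2\le\frac{8V}{M}\langle\rho,G(q^\pi,q)\rangle\le\frac{208\,C_{\mathcal W}V\iota}{Mn}.$$
Lemma 9 gives $\|\widehat q-q^\pi\|_{2,\nu}^2\le416\,C_{\mathcal W}V\iota/(Mn)$, and $416<21^2$. ∎

The next four lemmas are deterministic.

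**Lemma 9** (Selection). *Let $\mathcal F$ be a finite set of functions containing $g^*$, and let $\widehat g$ minimize $\max_{p\in\mathcal F}\|(g-p)_+\|_{2,\nu}$ over $g\in\mathcal F$. Then*
$$\|\widehat g-g^*\|_{2,\nu}^2\le2\max_{p\in\mathcal F}\|(g^*-p)_+\|_{2,\nu}^2.$$

*Proof.* Let $e=\max_p\|(g^*-p)_+\|_{2,\nu}$. Taking $p=\widehat g$ gives $\|(g^*-\widehat g)_+\|_{2,\nu}\le e$. Minimality gives $\|(\widehat g-g^*)_+\|_{2,\nu}\le\max_p\|(\widehat g-p)_+\|_{2,\nu}\le e$. Add the squares. ∎

**Lemma 10** (Curvature identity). *Let $\phi(m)=m(K-m)$. For real $t,t',m,m'$, put $D=\phi(m')(t'-t)^2+t^2(m'-m)^2$. Then*
$$2t\big(t\phi(m)-t'\phi(m')\big)=t^2\phi(m)-t'^2\phi(m')+t^2(K-2m)(m-m')+D.$$

*Proof.* We have $\phi(m')+(m'-m)^2=\phi(m)+(K-2m)(m'-m)$. Expanding $(t'-t)^2$ then gives
$$D=t'^2\phi(m')-2tt'\phi(m')+t^2\phi(m)+t^2(K-2m)(m'-m).$$
Substitute this into the right side. ∎

**Lemma 11** (Self-bounding inequality). *We have $|\psi|\le3/(2V)$ and $0\le G\le1/2$. For $u,v,u',v'\in[0,V]$, the quantity $\xi=\psi(u,v)(v'-v)$ satisfies*
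$$\xi-\tfrac2{23}\xi^2\ \ge\ G(u,v)-G(u',v')-\psi(v,u)(u'-u).$$

*Proof.* Take $K=4V$, $m=u+v$ and $t=\tau(u,v)$, and define $m',t'$ in the same way from $u',v'$. Then $u-v=t\phi(m)$ and $G(u,v)=t^2\phi(m)$, including when $m=0$. Since $|u-v|\le m\le2V$,
$$|t|(K-m)\le1,\qquad|t|\le\frac1{2V},\qquad0\le\phi(m')\le4V^2.\tag{6}$$
As $0\le K-2m\le K-m$, we get $|\psi(u,v)|\le3|t|\le3/(2V)$. Also $0\le G(u,v)\le V|t|\le1/2$.

By definition, $\psi(u,v)=2t+(K-2m)t^2$ and $\psi(v,u)=-2t+(K-2m)t^2$. So Lemma 10 rearranges to
$$\xi+\psi(v,u)(u'-u)=G(u,v)-G(u',v')+D.$$

It remains to show $D\ge\frac2{23}\xi^2$. From $2v=m-t\phi(m)$ and $2v'=m'-t'\phi(m')$,
$$2(v'-v)=\big(1-t(K-m-m')\big)(m'-m)-\phi(m')(t'-t).$$
Since $0\le K-m-m'\le K-m$, the first coefficient is at most $2$ in absolute value. By (6), $|t|\sqrt{\phi(m')}\le1$. With Cauchy–Schwarz,
$$|t|\,|v'-v|\le|t|\,|m'-m|+\tfrac12\sqrt{\phi(m')}\,|t'-t|\le\sqrt{5D/4}.$$
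Thus $\xi^2\le9t^2(v'-v)^2\le\frac{45}4D\le\frac{23}2D$. ∎

**Lemma 12** (Backup). *For $u,v\in[0,C_{\mathcal Q}]$ and $r\in[0,1]$,*
$$G(r+\gamma u,\,r+\gamma v)\le\gamma G(u,v)-\frac{\gamma(1-\gamma)}{16V^2}(u-v)^2.$$

*Proof.* Let $m=u+v$ and $K=4V$. Both sides vanish if $\gamma m=0$. Otherwise $0<\gamma m\le2r+\gamma m\le2V$, and $\phi$ increases on $[0,2V]$. The left side is therefore at most
$$\frac{\gamma^2(u-v)^2}{\phi(\gamma m)}=\frac{\gamma(u-v)^2}{m(K-\gamma m)}=\gamma G(u,v)-\frac{\gamma(1-\gamma)(u-v)^2}{(K-m)(K-\gamma m)}.$$
The last denominator is at most $16V^2$. ∎

### A.2 Proof of Lemma 5

*The true function survives.* For $q=q^\pi$ and any $p,w$, the Bellman equation gives $\mathbb E Z_i=0$. Hence $\mathbb E\,e^{S(q^\pi,p,w)}=1$. By Markov's inequality and a union bound, $\Pr(q^\pi\notin\widehat{\mathcal Q})\le|\mathcal Q||\mathcal W|e^{-\iota}=\delta/2$.

*Poor candidates are removed.* Fix $q\in\mathcal Q$, and consider the test with $p=q^\pi$ and $w=w_\rho$. Put
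$$u=q^\pi(x),\quad v=q(x),\quad u'=r+\gamma q^\pi(x'),\quad v'=r+\gamma q(x'),$$
and let $\Gamma=G(u,v)-G(u',v')$. Then $Z=\alpha\xi$, where $\alpha=|w(x)|/(13C_{\mathcal W})\in[0,1/13]$ and $\xi$ is as in Lemma 11. Since $|Z|\le3/26$,
$$\frac1{1+Z}\le1-Z+\tfrac{26}{23}Z^2\le1-\alpha\big(\xi-\tfrac2{23}\xi^2\big)\le1-\alpha\Gamma+\alpha\,\psi(v,u)(u'-u).\tag{7}$$
The last term has mean zero, because $\mathbb E[u'\mid x]=u$. Let $\mathcal E(q)=\mathbb E[w_\rho(x)\Gamma]$. As $w_\rho\ge0$, independence gives
$$\mathbb E\,e^{-S(q,q^\pi,w_\rho)}\le\exp\Big(-\frac{n\,\mathcal E(q)}{13C_{\mathcal W}}\Big).$$
If $\mathcal E(q)>26C_{\mathcal W}\iota/n$, Markov's inequality gives $\Pr(S(q,q^\pi,w_\rho)\le\iota)\le e^{\iota-2\iota}$. By a union bound, with probability at least $1-\delta/2$, every $q\in\widehat{\mathcal Q}$ has $\mathcal E(q)\le26C_{\mathcal W}\iota/n$.

*From $\mathcal E$ to the error.* Let $\Delta=q^\pi-q$. Lemma 12 and (1) give
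$$\mathcal E(q)\ge\langle\rho,G(q^\pi,q)\rangle+\frac{1-\gamma}{16V^2}\,\gamma\,\mathbb E[w_\rho(x)\Delta(x')^2].\tag{8}$$
Dropping the last term proves the first claim. For the second, use $G(q^\pi,q)\ge\Delta^2/(4V^2)$ in (8), and then (1) with $g=\Delta^2$. This yields $\mathcal E(q)\ge\frac{1-\gamma}{16V^2}\mathbb E[w_\rho(x)\Delta(x)^2]$. ∎

### A.3 Proof of Theorem 6

The function $q^\pi$ is not discarded, so Lemma 5 applies with $\rho=\nu\circ f'(q^\pi)$. Since $G(u,v)\ge(u-v)^2/(4V^2)$, every $q\in\widehat{\mathcal Q}$ satisfies
$$\mathbb E_\nu\big[f'(q^\pi)(q^\pi-q)^2\big]\le104\,C_{\mathcal W}V^2\iota/n.$$
This proves the second claim.

Where $q<q^\pi$, we have $f'(q^\pi)\ge f'(q)+M(q^\pi-q)\ge M(q^\pi-q)$. Hence
$$\|(q^\pi-q)_+\|_{2,\nu}^3\le\mathbb E_\nu\big[(q^\pi-q)_+^3\big]\le\frac{104\,C_{\mathcal W}V^2\iota}{Mn}.$$
Apply Lemma 9 and note that $\sqrt2\cdot104^{1/3}<7$. ∎

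## B Proofs for Section 4: Lower Bounds

All MDPs below have one action. Rewards are Bernoulli and, given the state, independent of the next state. An absorbing state of value $t\in[0,H]$ has mean reward $t/H$.

We use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. We also use that any test between two equally likely hypotheses errs with probability at least $(1-\mathrm{TV})/2$.

### B.1 Proof of Proposition 2

Take $\gamma=0$, states $x\in\{-1,1\}$, uniform $\nu=d^D$, and mean rewards $1/2$. Then $q^\pi=w_f^*=1/2$. Put $\epsilon=\frac12n^{-1/4}$, $q_1(x)=\frac12+\epsilon x$ and $w_1(x)=\frac{1+x}2$. Let $\mathcal Q=\{q^\pi,q_1\}$ and $\mathcal W=\{w_f^*,w_1\}$.

Let $U_0,U_1,U_2$ be the sample means of $2r-1$, $x$ and $x(2r-1)$, and let $A=\frac18+\frac14U_0$. Then
$$\widehat L(q^\pi,w_1)=A+\tfrac14U_2,\qquad\widehat L(q_1,w_f^*)=A+\tfrac12\epsilon^2-\tfrac12\epsilon U_1,$$
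$$\widehat L(q_1,w_1)=A+\tfrac14U_2+\tfrac12\epsilon^2-\tfrac12\epsilon(1+U_1).$$
If $U_1\ge0$ and $U_2>2\epsilon^2=1/(2\sqrt n)$, the last two values are both smaller than the first. In that case $\widehat q_L=q_1$.

The variables $U_1$ and $U_2$ are independent averages of $n$ independent uniform signs. As $\mathbb EU_2^4\le3/n^2$, the Paley–Zygmund inequality gives $\Pr(U_2^2>1/(4n))\ge3/16$. By symmetry, the event has probability at least $\frac12\cdot\frac3{32}$. ∎

### B.2 Proof of Theorem 4

Put
$$\omega=\min\Big\{\frac1{4H},\frac{C_{\mathcal Q}}{C_{\mathcal W}}\Big\},\qquad\alpha=\frac{\omega C_{\mathcal W}}{C_{\mathcal Q}}\le1,\qquad\epsilon^2=\frac{k}{8n\omega}\le\frac18.$$
The states are $x_1,\dots,x_k$ and two absorbing states $o_0,o_1$, of values $0$ and $C_{\mathcal Q}$. In the MDP indexed by $\sigma\in\{\pm1\}^k$, state $x_j$ has reward zero. It moves to $o_1$ with probability $(1+\sigma_j\epsilon)/2$, and otherwise to $o_0$. So $q^\pi(x_j)=\gamma C_{\mathcal Q}(1+\sigma_j\epsilon)/2$. Set
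$$\nu(x_j)=\frac\alpha k,\quad\nu(o_0)=1-\alpha,\quad d^D(x_j)=\frac\omega k,\quad d^D(o_0)=d^D(o_1)=\frac{1-\omega}2\ge\frac38.$$
Let $\mathcal Q$ and $\mathcal W$ consist of the functions $q^\pi$ and $w_f^*$ of these $2^k$ MDPs.

No transition enters $x_j$, so $w_f^*(x_j)=\alpha q^\pi(x_j)/\omega\le C_{\mathcal W}$. Taking $g=1$ in (1) gives $\mathbb E[w_f^*]=H\,\mathbb E_\nu[q^\pi]\le H\alpha C_{\mathcal Q}\le C_{\mathcal W}/4$. Since $w_f^*\ge0$, it is also at most $C_{\mathcal W}$ at $o_0$ and $o_1$. Thus Assumptions 1–3 hold.

We now follow Assouad's argument. If two indices differ in one coordinate, the KL divergence between their data laws is
$$\frac{n\omega}k\,\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le\frac{4n\omega\epsilon^2}k=\frac12.$$
Draw $\sigma$ uniformly, and guess $\sigma_j$ by the sign of $\widehat q(x_j)-\gamma C_{\mathcal Q}/2$. Each guess is wrong with probability at least $1/4$. The fraction of wrong guesses lies in $[0,1]$, so it is at least $1/8$ with probability at least $1/7$. On this event,
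$$\|\widehat q-q^\pi\|_{2,\nu}^2\ge\frac\alpha8\Big(\frac{\gamma C_{\mathcal Q}\epsilon}2\Big)^2=\frac{\gamma^2C_{\mathcal W}C_{\mathcal Q}k}{256\,n}.$$
Some $\sigma$ attains at least the average probability. ∎

### B.3 Proof of Theorem 7

Let $c\in(0,H)$ be the zero of $f'$, let $L$ be its Lipschitz constant, and put $\theta=c/H\in(0,1)$. Constants below depend only on $f$ and $\gamma$. We take $n$ large, so that the parameter $\epsilon$ is small.

**Part (a).** There are two states. State $o$ is absorbing with value $c$. State $x_0$ has mean reward $\theta+\sigma\epsilon$, where $\sigma\in\{0,1\}$, and moves to $o$. Then $q^\pi(x_0)=c+\sigma\epsilon$, so $f'(q^\pi)\ge0$.

Let $\nu(x_0)=1$ and $d^D(x_0)=L\epsilon$. By (2),
$$0\le w_f^*(x_0)=\frac{f'(c+\sigma\epsilon)}{L\epsilon}\le1,\qquad0\le w_f^*(o)\le\frac{HL\epsilon}{1-L\epsilon}\le1.$$
Let the classes consist of the two value functions and the two dual solutions. The KL divergence of the data law for $\sigma=1$ from that for $\sigma=0$ is at most $nL\epsilon^3/(\theta(1-\theta))$. Choose $\epsilon$, of order $n^{-1/3}$, to make this $1/2$. Every estimator then has error at least $\epsilon/2$ with probability at least $1/4$ on one of the two MDPs.

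**Part (b): construction.** Put $B=\min\{c,H-c\}$, $\ell=\gamma B/3$ and $N=50n^2$. The function $f'$ is continuous and strictly increasing. We can therefore fix $\beta\in(0,3/10]$ and $t_-<0<t_+$ such that
$$f'(c+t_\pm)=\pm\beta,\qquad\theta+t_\pm\in(0,1).$$

There are two blocks $Y_1,Y_{-1}$ of $2N$ states each. An MDP is indexed by a sign $\sigma$ and by subsets $I_j\subset Y_j$ of size $N$, for $j=\pm1$. Define
$$e_\sigma=f'(c+\gamma\sigma\ell\epsilon)=O(\epsilon),\qquad\kappa_\sigma=\epsilon e_\sigma/\beta=O(\epsilon^2).$$
There are five absorbing states: $o_0$ of value $c$, $o_j$ of value $c+jB$, and $z_j$ of value $c+j\sigma B$.

A state of $Y_j$ has mean reward $\theta$ and moves to $o_{-j\sigma}$ with probability $1/3$. With the remaining probability it moves to $o_{j\sigma}$ if it lies in $I_j$, and to $z_j$ if it does not. In both cases its value is $c+j\sigma\ell$.

Finally, $\nu$ is uniform on three more states, described in the table. A move to $I_j$ goes to a uniform element of $I_j$, and all remaining probability goes to $o_0$.

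| State | Mean reward | To $I_1$ | To $I_{-1}$ | Resulting value | $f'(q^\pi)$ |
|---|---|---|---|---|---|
| $x_0$ | $\theta$ | $\epsilon$ | $0$ | $c+\gamma\sigma\ell\epsilon$ | $e_\sigma$ |
| $x_+$ | $\theta+t_++\gamma\sigma\ell\kappa_\sigma$ | $\frac13-\kappa_\sigma$ | $\frac13$ | $c+t_+$ | $\beta$ |
| $x_-$ | $\theta+t_-$ | $\frac13$ | $\frac13$ | $c+t_-$ | $-\beta$ |

The distribution $d^D$ gives mass $1/10$ to each of $x_0,x_+,x_-,o_1,o_{-1}$, and spreads mass $1/10$ uniformly on each block. It gives mass $1/(100n)$ to each $z_j$. The remaining mass, at least $0.28$, is on $o_0$.

**Part (b): the assumptions hold.** The function $q^\pi$ depends only on $\sigma$. Consider the signed flow $d^D\circ w_f^*$ with source $\nu\circ f'(q^\pi)$. The flow entering $I_1$ is
$$\frac\gamma3\Big(\epsilon e_\sigma+\beta\big(\tfrac13-\kappa_\sigma\big)-\frac\beta3\Big)=0,$$
and the flow entering $I_{-1}$ is also zero. Entry is uniform, so $w_f^*$ vanishes at every block state, and hence at $o_{\pm1}$ and $z_{\pm1}$. Its other values are
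$$w_f^*(x_\pm)=\pm\frac{10\beta}3,\qquad w_f^*(x_0)=\frac{10e_\sigma}3,\qquad w_f^*(o_0)=\frac{\gamma He_\sigma}{3\,d^D(o_0)}.$$
Thus $w_f^*$ depends only on $\sigma$ and is bounded by $1$. Two-element classes satisfy Assumptions 2 and 3.

Started from $\nu$, the chain never visits $Y_j\setminus I_j$ or $z_j$. On $I_j$ we have $d_\nu^\pi\le1/N$ and $d^D=1/(20N)$. Every other visited state has $d^D\ge1/10$. So $\|d_\nu^\pi/d^D\|_\infty\le20$.

**Part (b): the sign is hidden.** Draw $I_1,I_{-1}$ independently and uniformly. Let $\mathbb P_\sigma$ be the resulting law of the dataset, and $\bar P_\sigma$ the law of one transition. We first show that
$$\mathrm{TV}(\mathbb P_\sigma,\bar P_\sigma^{\otimes n})\le\frac{n^2}{2N}=\frac1{100}.\tag{9}$$

A transition contains at most one block state. Define its *type* by replacing that state with its block index $j$ and a bit recording membership in $I_j$. The types are i.i.d. and independent of the subsets. Given the types, $\mathbb P_\sigma$ fills in uniform elements of $I_j$ or $Y_j\setminus I_j$, whereas $\bar P_\sigma^{\otimes n}$ fills in independent uniform elements of $Y_j$.

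In either case, some block state repeats with probability at most $n^2/(2N)$. Given the types and no repetition, both laws are invariant under permutations of each block. Both are therefore uniform over tuples of distinct states from the prescribed blocks. This proves (9).

Under $\bar P_\sigma$, a state of $Y_j$ moves to each of $o_1,o_{-1},z_j$ with probability $1/3$, whatever the value of $\sigma$. So $\bar P_1$ and $\bar P_{-1}$ differ only in the transitions that start at $z_{\pm1}$ or $x_+$.

Changing the rewards at $z_{\pm1}$ to agree changes the $n$-sample law by at most $1/50$ in total variation. At $x_+$, the mean reward and the probabilities of the three destinations $Y_1,Y_{-1},o_0$ are bounded away from $0$ and $1$, and differ by $O(\epsilon^2)$. The remaining KL divergence is thus at most $c_1n\epsilon^4$ for a constant $c_1$. With $\epsilon=(8c_1n)^{-1/4}$,
$$\mathrm{TV}(\mathbb P_1,\mathbb P_{-1})\le\tfrac2{100}+\tfrac1{50}+\tfrac14<\tfrac12.$$
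The sign of $\widehat q(x_0)-c$ therefore differs from $\sigma$ with probability at least $1/4$ on average, and hence on some member of the family. When it does, $\|\widehat q-q^\pi\|_{2,\nu}\ge\gamma\ell\epsilon/\sqrt3$. ∎

## C Proof for Section 5

**Proof of Theorem 8.** Write $A=w(x)(b\,g(x')-g(x))$ and $A_0=(1-\gamma)g(x_0)$, where $x_0\sim\mu_0^\pi$. Since $0\le g\le2$, we have $\lambda|A|/n\le1/12$ and $A_0\ge0$. The score is therefore well defined.

*The true function survives.* If $w=w^\pi$, then (1) gives $\mathbb EA+\mathbb EA_0=0$. So $\mathbb E\,e^S\le\exp(\lambda\mathbb EA+\lambda\mathbb EA_0)=1$ for every $p,q$. By Markov's inequality and a union bound, $w^\pi\in\widehat{\mathcal W}$ with probability at least $1-\delta/2$.

*The mean of the test.* Fix $w\in\mathcal W$, and take $p=w^\pi$ and $q=q_f^*$. Let $\phi(h)=h(3-h)\in[0,2]$ and $F=y^2\phi(h)$. Below, $y,h,g,F$ are evaluated at $x$. We set
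$$y'=b\,y(x'),\quad h'=b\,h(x'),\quad g'=y'\phi(h')=b\,g(x'),\quad F'=y'^2\phi(h')=b\,F(x').$$
Put $u=w^\pi(x)$ and $v=w(x)$. Then $uy=(u-v)_+$ and $(v-u)_+\,g=0$. By (1),
$$\mathbb EA+\mathbb EA_0=\mathbb E[(u-v)(g-g')]=\mathbb E[uy(g-g')]+\mathbb E[(v-u)_+\,g'].$$
Lemma 10 with $K=3$ gives
$$2y(g-g')=F-F'+y^2(3-2h)(h-h')+D,\qquad D=\phi(h')(y'-y)^2+y^2(h'-h)^2.$$
By (1), $\mathbb E[u(F-F')]=(1-\gamma)\mathbb EF(x_0)$. Also $3-2h\ge1$, and the definition of $q_f^*$ gives
$$\mathbb E[h-h'\mid x]=\frac{f_x'(u)\,\eta(x)}{C_{\mathcal Q}\,d^D(x)}\ge\frac{Mu\,\eta(x)}{C_{\mathcal Q}\,d^D(x)}.$$
Writing $e^2=\|(w^\pi-w)_+\|_{2,\eta}^2$, we conclude that
$$\mathbb EA+\mathbb EA_0\ge\frac{Me^2}{2C_{\mathcal Q}}+\mathbb E\Big[\frac{uD}2+(v-u)_+\,g'\Big]+\frac{1-\gamma}2\,\mathbb EF(x_0).\tag{10}$$

*The second moments.* By Cauchy–Schwarz, $|g'-g|\le\phi(h')|y'-y|+3y|h'-h|\le\sqrt{11D}$. Also $v^2\le C_{\mathcal W}(u+(v-u)_+)$, and $(v-u)_+(g'-g)^2\le2(v-u)_+\,g'$. Hence
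$$\frac{A^2}{22C_{\mathcal W}}\le\frac{uD}2+(v-u)_+\,g'.$$
Since $g^2\le2F$ and $\lambda/n_0\le H/4$, we also have $\frac\lambda{n_0}A_0^2\le\frac{1-\gamma}2F(x_0)$.

*Conclusion.* For $z\ge-1/12$ we have $(1+z)^{-1}\le1-z+\frac{12}{11}z^2$, and for $z\ge0$ we have $(1+z)^{-1}\le1-z+z^2$. Using $\frac{12\lambda}{11n}\le\frac1{22C_{\mathcal W}}$, then (10) and the second-moment bounds,
$$\log\mathbb E\,e^{-S}\le-\lambda\Big(\mathbb EA+\mathbb EA_0-\frac{\mathbb EA^2}{22C_{\mathcal W}}-\frac\lambda{n_0}\mathbb EA_0^2\Big)\le-\frac{\lambda Me^2}{2C_{\mathcal Q}}.$$
By Markov's inequality and a union bound, with probability at least $1-\delta/2$, every $w\in\widehat{\mathcal W}$ has $e^2\le4C_{\mathcal Q}\iota/(M\lambda)$. Lemma 9, with $\eta$ in place of $\nu$, gives
$$\|\widehat w-w^\pi\|_{2,\eta}^2\le\frac{8C_{\mathcal Q}\iota}{M\lambda}\le\frac\iota M\Big(\frac{192\,C_{\mathcal W}C_{\mathcal Q}}n+\frac{32(1-\gamma)C_{\mathcal Q}}{n_0}\Big).$$
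Finally, $192<14^2$. ∎

## D Approximation Error and Infinite Function Classes

**Theorem 13.** *Suppose Assumptions 1 and 3 hold, with $f_x'(0)\ge0$ for all $x$. Suppose some $q^\circ\in\mathcal Q$ and $w^\circ\in\mathcal W$ satisfy $\|q^\circ-q^\pi\|_\infty\le\epsilon V$ and $\mathbb E|w^\circ(x)-w_f^*(x)|\le\epsilon C_{\mathcal W}$. Replace the threshold in (3) by $\iota+n\epsilon$. With probability at least $1-\delta$,*
$$\|\widehat q-q^\pi\|_{2,\nu}\le29\sqrt{\frac{C_{\mathcal W}V}M\Big(\frac\iota n+\epsilon\Big)}+4\epsilon V.$$

For infinite realizable classes, apply this with $\epsilon=1/n$ to sup-norm covers of radii $V/n$ and $C_{\mathcal W}/n$. The result is Theorem 3 with covering numbers in place of cardinalities, a larger constant, and an additive $4V/n$.

*Proof.* We repeat Appendix A.2 with $q^\circ$ and $w^\circ$ in place of $q^\pi$ and $w_\rho$. The Bellman error of $q^\circ$ is at most $2\epsilon V$ at every $x$, and $|\psi|\le3/(2V)$. Each test of $q^\circ$ therefore has $\mathbb E[1+Z]\le e^{\epsilon}$. So $q^\circ$ survives with probability at least $1-\delta/2$.

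For any $q$, the last term of (7) now has mean at most $3\epsilon/13$. Since $|\Gamma|\le1/2$ and $w_f^*\ge0$, replacing $|w^\circ|$ by $w_f^*$ changes $\mathbb E[\alpha\Gamma]$ by at most $\epsilon/26$. With $\rho=\nu\circ f'(q^\pi)$, Lemma 12 and (1) give
$$\mathbb E\frac1{1+Z}\le1-\frac{\langle\rho,G(q^\circ,q)\rangle}{13C_{\mathcal W}}+\frac{4\epsilon}{13}.$$
So, with probability at least $1-\delta/2$, every survivor has $\langle\rho,G(q^\circ,q)\rangle\le C_{\mathcal W}(26\iota/n+17\epsilon)$.

Where $q^\circ\le2\epsilon V$, we have $(q^\circ-q)_+^2\le4\epsilon^2V^2$. Elsewhere $q^\circ\le2q^\pi$, and (5) gives $(q^\circ-q)_+^2\le16Vq^\pi G(q^\circ,q)$. Since $\rho\ge M\nu\circ q^\pi$, Lemma 9 yields
$$\|\widehat q-q^\circ\|_{2,\nu}^2\le\frac{832\,C_{\mathcal W}V}M\Big(\frac\iota n+\epsilon\Big)+8\epsilon^2V^2.$$
Take square roots and add $\|q^\circ-q^\pi\|_{2,\nu}\le\epsilon V$. ∎
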